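# On the conditioning of estimation in Gaussian graphical models with few observations

Claude

*Autonomous unpublished manuscript*

## Abstract

If the graph of a Gaussian graphical model has colouring number at most $k$, the maximum likelihood estimate exists with probability one from $f\ge k$ observations, and both iterative proportional scaling and neighbourhood coordinate descent converge to it. We determine how far this guarantee can be made quantitative when the data come from the model itself. Fix $k\ge3$, let there be $d$ variables, and let the true covariance matrix have condition number at most $\kappa$. For $f=k$ and $\kappa$ at least a fixed power of $d$, we construct a model in which, with high probability, every dually feasible matrix has an eigenvalue $\exp\{-\Omega(d\log\kappa)\}$. From their usual starting values, both algorithms then need $\exp\{\Omega(d\log\kappa)\}$ updates, in any order. For $f>k$, with $d$ and $\kappa$ at least a fixed power of $f$, a model with colouring number three gives the same conclusions with exponent $\log d\log\kappa/\log f$. When also $\kappa\ge d$, both exponents are optimal up to constant factors. Thus, for $\kappa$ a large fixed power of $d$, one additional observation changes the worst case from exponential to quasi-polynomial, and no fixed number of observations makes it polynomial.

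## 1. Introduction

Gaussian graphical models are often fitted with far fewer observations than variables. The usual methods are iterative proportional scaling (Speed and Kiiveri, 1986), which operates on the concentration matrix, and neighbourhood coordinate descent, which operates on the covariance matrix. Højsgaard and Lauritzen (2021) show that the latter finds its own positive definite starting value once the number of degrees of freedom reaches the colouring number of the graph. Both algorithms then converge with probability one, and in their experiments both are fast on very sparse graphs.

It is natural to ask whether this guarantee can be strengthened. One would like a starting value that is safely positive definite and a polynomial bound on the number of updates, at least when the model is true and the true covariance matrix is reasonably conditioned.

This article makes two contributions. First, we give examples showing that neither improvement is possible. They apply to every positive definite starting value as far as conditioning is concerned, and to every order of updating. Second, we prove upper bounds showing that the examples are essentially the worst ones. The main step is to show that a single observation beyond the colouring number, or even beyond the generic completion rank, prevents ill-conditioning from accumulating exponentially in any graph.

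Earlier work at these sample sizes concerns existence of the estimate. Sufficient conditions have been given in terms of treewidth (Buhl, 1993), colouring number (Ben-David, 2015; Gross and Sullivant, 2018) and generic completion rank (Uhler, 2012; Gross and Sullivant, 2018); see Bernstein (2026) for a survey. These results do not bound the conditioning. The closest lower bound known to us is that of Tanigawa (2017), who constructs completion problems of treewidth three whose singularity degree grows linearly with the dimension. Those problems have specially chosen entries and no positive definite solution, whereas ours are random and have one almost surely.

We borrow three general ideas. Amplification along a chain of semidefinite constraints goes back to an example of Khachiyan; see Pataki and Touzov (2024). Combining stresses so that an edge cancels is a familiar device in rigidity theory (Connelly, 2011). Bounding a least singular value by counting rounded null vectors is standard for random matrices with independent entries (Rudelson and Vershynin, 2008; Tao and Vu, 2009).

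## 2. Completions and errors in Gaussian graphical models

### 2.1. Notation

Let $\mathcal G=(V,E)$ have $d\ge2$ vertices. For a matrix $A$, let $A(\mathcal G)$ be obtained by setting the off-diagonal entries at non-edges to zero, and let $\mathbb S(\mathcal G)$ be the space of symmetric matrices with $A=A(\mathcal G)$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order.

The data form a $d\times f$ matrix $X$, with $f\le d$, whose columns are independent $N_d(0,\Sigma^*)$, and $S=XX^\top/f$. If the mean is estimated, $f$ is the number of degrees of freedom. Throughout,
$$\kappa^{-1}I\preceq\Sigma^*\preceq I,\qquad \omega=d\kappa. \tag{1}$$
The model is *true* if $(\Sigma^*)^{-1}\in\mathbb S(\mathcal G)$.

A *completion* is a matrix $\Sigma\succeq0$ with $\Sigma(\mathcal G)=S(\mathcal G)$. It is *dually feasible* if it is positive definite. The maximum likelihood estimate $\hat\Sigma$ is the dually feasible matrix with $\hat K=\hat\Sigma^{-1}\in\mathbb S(\mathcal G)$. Every completion satisfies
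$$\operatorname{tr}(\hat K\Sigma)=d,\quad\text{and hence}\quad \Sigma\preceq d\,\hat\Sigma. \tag{2}$$

The colouring number $\operatorname{col}(\mathcal G)$ is the least $k$ for which the vertices can be ordered so that each has fewer than $k$ later neighbours. The generic completion rank $\operatorname{gcr}(\mathcal G)$ is the least $k$ for which $K\mapsto KZ$ is injective on $\mathbb S(\mathcal G)$ for some $d\times k$ matrix $Z$. Equivalently, $Z\mapsto(ZZ^\top)(\mathcal G)$ has surjective derivative somewhere. It holds that $\operatorname{gcr}(\mathcal G)\le\operatorname{col}(\mathcal G)$, and $\hat\Sigma$ exists almost surely if $f\ge\operatorname{gcr}(\mathcal G)$ (Uhler, 2012; Gross and Sullivant, 2018).

Iterative proportional scaling starts at $K=I$. An update chooses a complete set $c$ and, with $\Sigma=K^{-1}$, sets
$$K_{cc}\leftarrow K_{cc}+(S_{cc})^{-1}-(\Sigma_{cc})^{-1}. \tag{3}$$
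Its *error* is $\ell(\hat K)-\ell(K)$, where $\ell(K)=\log\det K-\operatorname{tr}(KS)$.

Neighbourhood coordinate descent starts at $\Sigma=S$. To describe the update $D_u$ at a vertex $u$, write $\Sigma$ as the Gram matrix of vectors $(x_v)$, and let $r$ be the residual of $x_u$ after projection on the span of its neighbours. Then $D_u$ replaces $r$ by a vector of the same length that is orthogonal to all the $x_v$. The result is a completion differing from $\Sigma$ only in row and column $u$. The *error* is $\log\det\hat\Sigma-\log\det\Sigma$, which is infinite for singular $\Sigma$.

Put $\phi(\mu)=\mu-1-\log\mu\ge0$. For both algorithms,
$$\text{error}=\sum_i\phi(\mu_i)\ge-\log\min_i\mu_i-1, \tag{4}$$
where the $\mu_i$ are the eigenvalues of $K\hat\Sigma$ and of $\hat K\Sigma$, respectively.

### 2.2. Statement of the bounds

For $k\le f\le d$, define
$$\Lambda=\begin{cases}d\log\kappa,& f=k,\\[2pt] \log d\,\log\kappa/\log f,& f>k.\end{cases}$$

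**Theorem 1.** *For every $k\ge3$ there are $c_0,C_0>0$ with the following property. Assume that either*

*(i) $f=k$, $d\ge C_0$ and $\kappa\ge d^{C_0}$; or*

*(ii) $f>k$ and $\min(d,\kappa)\ge f^{C_0}$.*

*Then there are a graph on $d$ vertices with $\operatorname{col}(\mathcal G)\le k$ and a matrix $\Sigma^*$ satisfying (1), for which the model is true, such that with probability at least $1-1/d$:*

*(a) every completion, including $\hat\Sigma$, has smallest eigenvalue at most $e^{-c_0\Lambda}$;*

*(b) after any sequence of at most $e^{c_0\Lambda}$ updates, each of the two algorithms has error at least $c_0\Lambda$.*

In case (i) with $k=3$, the graph is bipartite and has maximal degree six. In case (ii) it has colouring number three and maximal degree $O(f^2)$. For fixed $f>k$ the number of updates is at least $d^{\,c_0\log\kappa/\log f}$, which is superpolynomial whenever $\kappa\to\infty$, however slowly.

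The upper bounds do not require the model to be true.

**Theorem 2.** *There is an absolute constant $C$ such that, if $\operatorname{gcr}(\mathcal G)\le k\le f\le d$ and (1) holds, then with probability at least $1-1/(2d)$,*
$$\log\frac1{\lambda_{\min}(\hat\Sigma)}\le\begin{cases}Ckd\log\omega,& f=k,\\[4pt] Ck^3\,\dfrac{\log d\,\log\omega}{\log(f-k+1)},& f>k.\end{cases} \tag{5}$$

Call an update *greedy* if it gives the largest reduction of the error, among all vertices and edges for scaling and among all vertices for coordinate descent.

**Corollary 1.** *For every $k$ there is $C_1$ such that, if $\operatorname{col}(\mathcal G)\le k\le f\le d$ and (1) holds with $\kappa\ge d$, the following is true with probability at least $1-1/d$. We have $\lambda_{\min}(\hat\Sigma)\ge e^{-C_1\Lambda}$, and with greedy updates both algorithms reach any error $\tau\in(0,1]$ within $e^{C_1\Lambda}/\tau^2$ updates. Here coordinate descent first makes one round in an order in which every vertex has fewer than $k$ later neighbours.*

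Below, $C$ denotes a constant that may change between occurrences. It may depend on $k$, except in the proof of Theorem 2, and it never depends on $C_0$.

### 2.3. Estimates of small probabilities

Call a random matrix *$\zeta$-spread* if it has a density and each entry has conditional density at most $\zeta$ given the others. By (1), $X$ is $\kappa^{1/2}$-spread. We need three elementary estimates.

**Lemma 1.** *Let $Z$ be $\zeta$-spread with $f$ columns and $N$ entries. Let $p$ be a nonzero polynomial in the entries, of degree at most $m$, where $m\ge1$.*

*(a) If $Z_A$ consists of at most $f$ rows of $Z$, then $\Pr\{\lambda_{\min}(Z_AZ_A^\top)<s^2\}\le2\zeta f^2s$ for $s>0$.*

*(b) If $p$ has integer coefficients and $0<r\le1$, then $\Pr\{|p(Z)|<r^m\}\le2\zeta mr$.*

*(c) Let $Y$ be independent of $Z$, with independent entries uniform on $[-\delta,\delta]$. Then $1/2\le|p(Z+Y)/p(Z)|\le2$, except with probability at most $8\zeta N^2m^2\delta$.*

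*Proof.* On the event in (a), some row is within distance $sf^{1/2}$ of the span of the others. A unit vector orthogonal to that span has a coordinate of modulus at least $f^{-1/2}$. Its inner product with the row therefore has conditional density at most $\zeta f^{1/2}$. Summing over the rows gives (a).

For (b), regard $p$ as a polynomial of degree $m_1$ in the first entry. Its leading coefficient $p_1$ is a nonzero integer polynomial of degree at most $m-m_1$ in the other entries. Except with probability $2\zeta m_1r$, the first entry is at distance at least $r$ from every complex root, and then $|p|\ge r^{m_1}|p_1|$. Repeat the argument with $p_1$ until a nonzero integer remains.

For (c), add the entries of $Y$ one at a time, and put $r=4Nm\delta$. At each step, regard $p$ as a polynomial in the entry about to be changed. Except with probability $2\zeta mr$, this entry is at distance at least $r$ from every root. In that case $\log|p|$ changes by at most $2m\delta/r=1/(2N)$. Now sum over the $N$ steps. $\square$

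We also use without comment that, by Markov's inequality, $\|X\|_F$ and $\|S\|$ are at most $d^C$ except with probability $1/(8d)$.

## 3. Lower bounds

### 3.1. Nearly exact linear relations

Say that a vertex $u$ is *$\varepsilon$-pinned* if there is a vector $y$ with $y_u=1$ such that $y^\top\Sigma y\le\varepsilon$ for every completion $\Sigma$. A few pinned vertices are enough to slow down both algorithms.

**Lemma 2.** *Suppose that $\hat\Sigma$ exists. Let $A$, $P$ and $\{z\}$ be disjoint, with $|A|=f$, and let $P$ separate $z$ from $A$ in $\mathcal G$. Assume that all vertices of $A\cup\{z\}$ are $\varepsilon$-pinned. Let $\Gamma\ge\max(d,\|S\|)$ satisfy $\lambda_{\min}(S_{cc})\ge1/\Gamma$ for $c=A$, for $c=P\cup\{z\}$ and for all cliques $c$.*

*Then every completion has smallest eigenvalue at most $\varepsilon$. For $t\ge1$, the error of either algorithm after at most $t$ updates is at least $-\log(4\Gamma^4t^2\varepsilon)-1$.*

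*Proof.* The first statement holds because $\|y\|\ge1$. For scaling, (3) gives $\|K\|\le1+t\Gamma$. Hence $K\hat\Sigma$ has an eigenvalue at most $2t\Gamma\varepsilon$, and (4) applies.

For coordinate descent, choose $a$ supported on $A\cup\{z\}$ with $a_z=1$ and $Sa=0$. Since $a_A^\top S_{AA}a_A=S_{zz}$, all coordinates of $a$ have modulus at most $\Gamma$.

An update at $u$ moves only the Gram vector $x_u$. If $u$ is pinned by $y$, then $\|\sum_vy_vx_v\|\le\varepsilon^{1/2}$ both before and after the update, so $x_u$ moves by at most $2\varepsilon^{1/2}$. The vector $\sum_va_vx_v$ is initially zero, and it follows that $a^\top\Sigma a\le4\Gamma^2t^2\varepsilon$.

Under $\hat\Sigma$, the variable $z$ is conditionally independent of $A$ given $P$. Hence $a^\top\hat\Sigma a$ is at least the conditional variance of $z$ given $P$. Since $\hat\Sigma\succeq S/d$ by (2), this variance is at least $1/(d\Gamma)\ge\Gamma^{-2}$. Thus $\hat K\Sigma$ has an eigenvalue at most $4\Gamma^4t^2\varepsilon$, and (4) applies again. $\square$

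Both examples are specified by recursive equations for the rows of $X$,
$$X_v=\sum_uB_{vu}X_u+\sigma_v\xi_v,\qquad \sigma_v\in\{1,\sigma\},\qquad \sigma=3\kappa^{-1/2}. \tag{6}$$
The vectors $\xi_v$ are independent $N_f(0,I/4)$, and $X_v=\xi_v$ unless another equation is given. The absolute row and column sums of $B$ will be at most $1/2$. Then $\|B\|\le1/2$, so the eigenvalues of $\Sigma^*$ lie in $[\sigma^2/9,1]$ and (1) holds. If $r_v^\top$ is row $v$ of $I-B$, then
$$(\Sigma^*)^{-1}=4\sum_v\sigma_v^{-2}r_vr_v^\top. \tag{7}$$
In each example, isolated vertices are added to bring the total to $d$.

### 3.2. An example with $f=k$

Assume (i), and put $L=\lfloor(d-k+1)/6\rfloor$. Begin with two non-adjacent vertices $a_0,b_0$, from which two arms extend. Each arm has its own vertices $a_t,b_t,p_t$ for $t=1,\dots,L$, and each of these three is joined to $a_{t-1}$ and $b_{t-1}$. Finally, add $k-3$ *hubs*, joined to each other and to all these vertices. Ordering by decreasing $t$, with the hubs last, shows that $\operatorname{col}(\mathcal G)\le k$.

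Let $\alpha=1/8$ and $\eta=\sigma^{1/2}$. Put $\eta_0=\eta_L=0$, and $\eta_t=\eta$ otherwise. On the first arm, let
$$\begin{aligned}X_{a_t}&=\alpha X_{a_{t-1}}+\alpha X_{b_{t-1}}+\eta_tX_{b_t}+\sigma\xi_{a_t},\\ X_{p_t}&=\alpha X_{a_{t-1}}-(\alpha-\eta_{t-1}/\alpha)X_{b_{t-1}}+\sigma\xi_{p_t}.\end{aligned} \tag{8}$$
On the second arm, use the same equations with $-X_{b_0}$ in place of $X_{b_0}$. The conditions on $B$ hold when $\eta\le\alpha^2$, as is the case for large $C_0$.

The only non-edges receiving contributions in (7) are the pairs $a_tb_t$ with $t<L$. On each arm, these contributions have sum proportional to
$$-\eta_t+\alpha^2-\alpha(\alpha-\eta_t/\alpha)=0.$$
The model is therefore true.

We next turn the first equation of (8) into an exact relation among the rows of $X$. For $1\le t<L$, consider the $k$ rows indexed by $a_{t-1},b_{t-1},b_t$ and the hubs. If $t\ge2$, the difference $X_{a_{t-1}}-\eta X_{b_{t-1}}$ is independent of the other $k-1$ rows, and it contains $\xi_{b_{t-2}}$ with a coefficient of modulus at least $\alpha$. If $t=1$, the rows are independent. In both cases this $k\times k$ matrix is $\zeta$-spread with $\zeta$ an absolute constant.

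By Lemma 1(a) and Markov's inequality, with probability at least $1-1/(2d)$ all these matrices have inverses of norm at most $d^C$, and all $\|\xi_{a_t}\|\le d^C$. On this event, $\sigma\xi_{a_t}$ is a combination of the $k$ rows with coefficients of modulus at most $\sigma d^C$. This is at most $\eta/2$ when $C_0$ is large.

We obtain a vector $y^t$ with $Sy^t=0$, supported on $a_t,a_{t-1},b_{t-1},b_t$ and the hubs. Its coordinates at the first four vertices are
$$1,\quad-\alpha',\quad-\alpha'',\quad-\eta',\qquad\text{where }\alpha',\alpha''\in[\alpha/2,2\alpha],\quad\eta'\in[\eta/2,2\eta].$$
On the second arm the sign at $b_0$ is reversed.

Let $\Sigma$ be any completion and put $\Delta_t=(\Sigma-S)_{a_tb_t}$, again reversing the sign of $\Delta_0$ on the second arm. The support of $y^t$ contains only two non-edges, so
$$0\le(y^t)^\top\Sigma y^t=(y^t)^\top(\Sigma-S)y^t=2\alpha'\alpha''\Delta_{t-1}-2\eta'\Delta_t. \tag{9}$$
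With $q=512\eta$, this gives
$$-\Delta_{t-1}\le q\max(0,-\Delta_t),\qquad \Delta_t\le\eta^{-1}\max(0,\Delta_{t-1}).$$

Every entry of $\Sigma-S$ has modulus at most $2\|S\|$. The first inequality therefore yields $\Delta_t\ge-2\|S\|q^{L-1-t}$. Using it on both arms gives $|\Delta_0|\le2\|S\|q^{L-1}$. The second inequality now gives
$$|\Delta_t|\le2\|S\|\eta^{-t}q^{L-1}\qquad(0\le t<L).$$
By (9), the vertices $a_1,\dots,a_k$ on both arms are $\varepsilon$-pinned with $\varepsilon=4\|S\|\eta^{-k}q^{L-1}$. For large $C_0$ we have $q\le\kappa^{-1/5}$ and $L-1\ge\max(k,d/7)$, whence
$$\varepsilon\le\omega^C\|S\|e^{-\Lambda/35}. \tag{10}$$

For Lemma 2, let $A$ consist of $a_1,\dots,a_k$ on the first arm, let $z$ be $a_1$ on the second arm, and let $P$ consist of $a_0,b_0$ and the hubs.

### 3.3. An example with $f>k$

With more observations, more rows are needed to express the noise, and the chain must branch. Assume (ii) and put
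$$F=2f+1,\qquad h=F+2,\qquad L=\lfloor\log d/(2\log h)\rfloor.$$
A *cell* on a pair $\{a,b\}$ consists of $h$ new vertices $w_1,\dots,w_F,p^+,p^-$, each joined to $a$ and $b$, with no edges among them.

Begin with two non-adjacent vertices $a_0,b_0$ and attach two cells to them. These form generation one. For $j<L$, attach one cell of generation $j+1$ to every pair of vertices that lie in a common cell of generation $j$. The resulting graph has no triangles, has colouring number three and maximal degree $O(f^2)$, and has
$$2+2h\sum_{j=0}^{L-1}\binom h2^j\le h^{2L}\le d$$
vertices.

Let $\alpha=1/(4h)$. For each cell, on $\{a,b\}$ say, put
$$X_{p^\pm}=\alpha(X_a\pm X_b)+\sigma\xi_{p^\pm}.$$
At most $h-1$ cells are attached to any vertex, so the conditions on $B$ hold. In (7), the contributions of $p^+$ and $p^-$ to the non-edge $ab$ cancel. Hence the model is true.

Let $W$ be the $F\times f$ matrix with rows $X_{w_i}=\xi_{w_i}$, and put $\beta^\pm=\sigma W(W^\top W)^{-1}\xi_{p^\pm}$. Writing $e_v$ for the unit vectors, we have $Sy^\pm=0$ for
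$$y^\pm=e_{p^\pm}-\alpha(e_a\pm e_b)-\sum_i\beta_i^\pm e_{w_i}.$$
The formula for the mean of an inverse Wishart matrix gives
$$\mathbb E\|\beta^\pm\|^2=\sigma^2f/(F-f-1)=\sigma^2.$$
For each pair $\pi=\{u,v\}$ of vertices in the cell, put $\theta_\pi=2|y^+_uy^+_v|+2|y^-_uy^-_v|$. Then
$$\mathbb E\sum_\pi\theta_\pi\le\sum_\pm\mathbb E\bigl(2\|\beta^\pm\|_1+\|\beta^\pm\|_1^2\bigr)\le2(2F^{1/2}\sigma+F\sigma^2)\le6h\sigma. \tag{11}$$
These weights depend only on the $\xi_v$ with $v$ in the cell. The weights of different cells are therefore independent.

Let $\Sigma$ be any completion and $\Delta=\Sigma-S$. For a cell $\mathcal C$ on $\{a,b\}$, define $\Phi(\mathcal C)=\sum_\pi\theta_\pi|\Delta_\pi|$. Since $a$ and $b$ are adjacent to every vertex of the cell,
$$0\le(y^\pm)^\top\Sigma y^\pm=(y^\pm)^\top\Delta y^\pm\le\pm2\alpha^2\Delta_{ab}+\Phi(\mathcal C).$$
Using both signs gives
$$|\Delta_{ab}|\le8h^2\Phi(\mathcal C),\qquad (y^\pm)^\top\Sigma y^\pm\le2\Phi(\mathcal C). \tag{12}$$

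Define $\Psi(\mathcal C)=\sum_\pi\theta_\pi$ in generation $L$. In earlier generations, define
$$\Psi(\mathcal C)=8h^2\sum_\pi\theta_\pi\Psi(\mathcal C_\pi),$$
where $\mathcal C_\pi$ is the cell on $\pi$. Induction using (12) gives $\Phi(\mathcal C)\le2\|S\|\Psi(\mathcal C)$. As $\Psi$ does not depend on the completion, the vertex $p^+$ of $\mathcal C$ is $4\|S\|\Psi(\mathcal C)$-pinned.

By (11) and independence, a cell of generation $j$ has $\mathbb E\Psi(\mathcal C)\le q^{L-j+1}$, where now $q=48h^3\sigma$. Since $h\le f^2$, for large $C_0$ we have $q\le\kappa^{-1/4}$ and $L-1\ge\log d/(8\log f)$. Thus $\mathbb E\Psi(\mathcal C)\le e^{-\Lambda/32}$ in the first two generations.

For Lemma 2, let $A$ consist of the vertices $p^+$ of $f$ cells of generation two, all descending from the same cell of generation one. Let $z$ be the vertex $p^+$ of the other cell of generation one, and let $P=\{a_0,b_0\}$. By Markov's inequality, with probability at least $1-1/(2d)$ these $f+1$ vertices are $\varepsilon$-pinned with $\varepsilon=8d(f+1)\|S\|e^{-\Lambda/32}$. So (10) holds here as well.

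### 3.4. Proof of Theorem 1

Each graph has at most $d^2$ cliques. These, and the sets $A$ and $P\cup\{z\}$, have at most $f$ vertices each. By Lemma 1(a), with probability at least $1-1/(2d)$ we may take $\Gamma=\omega^C$ in Lemma 2.

Combining this with (10), the following holds with probability at least $1-1/d$. Every completion has an eigenvalue at most $\omega^Ce^{-\Lambda/35}$, and the error after at most $t$ updates is at least
$$\Lambda/35-2\log t-C\log\omega.$$
Under either (i) or (ii), $\log\omega\le2\Lambda/C_0$. The theorem follows with $c_0=1/140$ and $C_0$ sufficiently large. $\square$

## 4. Upper bounds

### 4.1. Reduction to a linear map

We now prove Theorem 2. Use as coordinates on $\mathbb S(\mathcal G)$ the diagonal entries and one entry for each edge. Let $R(Z)$ be the matrix of the map $K\mapsto KZ$, and let $s(Z)$ be its least singular value. Each entry of $R(Z)$ is zero or an entry of $Z$, and each row has at most $d$ nonzero entries. By (2),
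$$\tfrac12s(X)^2\|\hat K\|^2\le\|\hat KX\|_F^2=f\operatorname{tr}(\hat KS\hat K)\le fd\|\hat K\|.$$
Hence $\lambda_{\min}(\hat\Sigma)\ge s(X)^2/(2fd)$, and it suffices to prove (5) with $s(X)$ in place of $\lambda_{\min}(\hat\Sigma)$.

Since $\operatorname{gcr}(\mathcal G)\le k$, the map $K\mapsto KZ$ is injective for some $Z$ with $k$ columns. Restricting it to matrices supported on $U\times U$ and comparing dimensions shows that
$$\text{every }U\subseteq V\text{ spans at most }(k-1)|U|\text{ edges.} \tag{13}$$

Suppose first that $f=k$, and put $m=d+|E|\le kd$. Some $m\times m$ submatrix $T$ of $R(X)$ has a determinant that is a nonzero integer polynomial of degree $m$. By Lemma 1(b), with probability at least $1-1/(2d)$ we have $|\det T|\ge\omega^{-Cm}$ and $\|T\|\le\omega^C$. Then
$$s(X)\ge|\det T|/\|T\|^{m-1}\ge\omega^{-Ckd},$$
as required.

### 4.2. The effect of an additional observation

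Now let $f>k$. Suppose that $KX$ is small although $K$ is very large. At some scale, $K$ then rounds to an integer matrix whose rank is comparable to the size of its support. The first $k$ observations leave few candidates for this integer matrix, and the remaining observations exclude them all. The difficulty is that the support depends on the data. We remove this dependence by a small auxiliary perturbation.

*Step 1: fixing the magnitudes.* Put $Q(Z)=R(Z)^\top R(Z)$, which is invertible for almost all $Z$. For each coordinate $i$, let $K^i(Z)\in\mathbb S(\mathcal G)$ have coordinate vector
$$Q(Z)^{-1}e_i\big/\{Q(Z)^{-1}\}_{ii}^{1/2}.$$
Then $\|K^i(Z)Z\|_F=1$. Moreover $s(Z)^{-2}\le\operatorname{tr}Q(Z)^{-1}$, and this trace is the sum over $i$ of the squared $i$th coordinate of $K^i(Z)$. It is therefore enough to bound the entries of the matrices $K^i(X)$.

Let $Y$ be as in Lemma 1(c), independent of $X$, and put $Z=X+Y$. Call $Y$ *stable* if $Q(Z)$ is invertible and the modulus of every entry of every $K^i(Z)$ is between $1/8$ and $8$ times that of the corresponding entry of $K^i(X)$.

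By Cramer's rule, $Y$ is stable if the moduli of $\det Q$ and of all cofactors of $Q$ that are not identically zero change by a factor of at most two. These are at most $d^4+1$ polynomials of degree at most $2d^2$. By Lemma 1(c) and Markov's inequality, we can choose $\delta=\omega^{-C}$ such that, with probability at least $1-1/(2d)$,
$$\|X\|_F\le\omega^C,\qquad \Pr(Y\text{ is stable}\mid X)\ge3/4.$$

Fix such an $X$. From now on only $Y$ is random, so the entries of $Z$ are independent and uniform on intervals of length $2\delta$. Fix $\beta=\omega^C$ such that $\beta\ge1+8d\|Z\|$ for all $Y$. Put
$$g=(f-k+1)^{1/2},\qquad L=\lceil\log d/\log g\rceil,\qquad M=\omega^{C_2k^3},$$
where $C_2$ is a large absolute constant, chosen after $\delta$ and $\beta$.

We shall show that all entries of all $K^i(X)$ have modulus less than $M^L$. This gives $1/s(X)\le dM^L$, which proves (5) because $L\le3\log d/\log(f-k+1)$.

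*Step 2: choosing a scale.* Suppose that some $K^i(X)$ has an entry of modulus at least $M^L$. Let $W_j$ be the set of its rows containing an entry of modulus at least $M^j$. These sets decrease with $j$, the set $W_L$ is nonempty, and $g^L\ge d$. Hence $|W_j|\le g|W_{j+1}|$ for some $0\le j<L$. Put
$$W=W_j,\qquad n=|W_{j+1}|,\qquad K=M^{-j}K^i(X),\qquad K'=M^{-j}K^i(Z).$$
By symmetry, all entries of $K$ outside $W\times W$ have modulus less than one. Also $\|K'Z\|_F\le1$.

For $v\in W$, let $N(v)$ consist of $v$ and its neighbours in $W$. For $v\in W_{j+1}$, let
$$A_v=\{u:|K_{vu}|\ge M^{1/2}\}\subseteq N(v).$$
None of these sets depends on $Y$.

We claim that $|A_v|>f$. Otherwise Lemma 1(a) provides a stable $Y$ for which the rows of $Z$ in $A_v$ have least singular value at least $\delta/(2f^2)$. Row $v$ of $K$ has an entry of modulus at least $M$, so row $v$ of $K'Z$ then has norm at least
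$$\frac{\delta M}{16f^2}-8M^{1/2}d\|Z\|.$$
For large $C_2$ this exceeds one, which is impossible.

*Step 3: finding a triangular submatrix.* Let $m$ be the number of vertices and edges within $W$. By (13), $m\le kgn$. Since $\sum_{v\in W}|N(v)|\le2m$, the set
$$H=\{v\in W_{j+1}:|N(v)|\le4kg\}$$
has at least $n/2$ elements. For as long as possible, choose successively
$$v_l\in H,\qquad u_l\in A_{v_l}\setminus\{N(v_1)\cup\dots\cup N(v_{l-1})\}.$$
Suppose that this ends after $\rho$ steps, and put $U=\bigcup_lN(v_l)$. Then $|U|\le4kg\rho$, and $A_v\subseteq U$ for all $v\in H$.

Each vertex of $H\setminus U$ thus has at least $k$ neighbours in $U$. Applying (13) to $H\cup U$ gives
$$k|H\setminus U|\le(k-1)(|H\setminus U|+|U|).$$
Therefore $|H\setminus U|\le(k-1)|U|$, and $n/2\le|H|\le k|U|\le4k^2g\rho$. We conclude that
$$m\le8k^3g^2\rho\le16k^3\rho(f-k). \tag{14}$$

*Step 4: counting integer matrices.* Let $\mathcal J$ be the set of integer matrices in $\mathbb S(\mathcal G)$ supported on $W\times W$. We identify it with $\mathbb Z^m$.

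If $Y$ is stable, round the entries of $K'$ in $W\times W$ to the nearest integers and set the others to zero. No entry changes by more than $8$, so the result is a matrix $J\in\mathcal J$ with
$$\max_{v,t}|(JZ)_{vt}|\le\beta,\qquad |J_{v_lu_l}|\ge M^{1/2}/16\quad(l=1,\dots,\rho). \tag{15}$$
Such a $J$ therefore exists with probability at least $3/4$. We obtain a contradiction by bounding this probability from above.

Let $Z'$ consist of the first $k$ columns of $Z$. The matrix of the map $J\mapsto JZ'$ has an $m\times m$ submatrix $T$ whose determinant is a nonzero integer polynomial of degree $m$. Its position can be chosen to depend only on $W$. By Lemma 1(b), $|\det T|\ge\{\delta/(8m)\}^m$ with probability at least $7/8$.

Call $J\in\mathcal J$ a *candidate* if all entries of $JZ'$ have modulus at most $\beta$. The unit cubes centred at the candidates have disjoint interiors, and $T$ maps them into $[-2\beta,2\beta]^m$. On the event just described, comparison of volumes bounds the number of candidates by
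$$(4\beta)^m/|\det T|\le(32\beta m/\delta)^m.$$

Condition on $Z'$, and fix a candidate satisfying the second part of (15). Let $z$ be one of the remaining $f-k$ columns. Reveal first its coordinates outside $\{u_1,\dots,u_\rho\}$, and then $z_{u_1},\dots,z_{u_\rho}$ in this order. By Step 3, $(Jz)_{v_l}$ does not involve $z_{u_{l'}}$ for $l'>l$. Given the coordinates revealed before $z_{u_l}$, the probability that $|(Jz)_{v_l}|\le\beta$ is thus at most $16\beta/(\delta M^{1/2})$.

The columns are independent, so the probability that some $J\in\mathcal J$ satisfies (15) is at most
$$\frac18+\left(\frac{32\beta m}{\delta}\right)^m\left(\frac{16\beta}{\delta M^{1/2}}\right)^{\rho(f-k)}.$$
By (14) and $m\le d^2$, this is at most $1/4$ when $C_2$ is large. The contradiction proves Theorem 2. $\square$

### 4.3. Counting updates

To pass from conditioning to numbers of updates, we use the usual sufficient decrease argument for greedy coordinate methods.

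**Lemma 3.** *Let $\Gamma\ge d$ and $\Gamma^{-1}I\preceq\hat\Sigma\preceq\Gamma I$. From an iterate with error at most $\Gamma$, either algorithm reaches error $\tau\in(0,1]$ within $\Gamma^C/\tau^2$ greedy updates.*

*Proof.* Let $\gamma$ be the reduction of the error in a greedy update. It suffices to show that the current error is at most $\Gamma^C\gamma^{1/2}$ whenever $\gamma^{1/2}\le1/(6\Gamma^4)$. Each update then gains at least $\tau^2\Gamma^{-C}$ for as long as the error exceeds $\tau$.

For scaling, the gain at $c$ is $\sum_i\phi(\mu_i)$, summed over the eigenvalues of $(\Sigma_{cc})^{-1}S_{cc}$ (Højsgaard and Lauritzen, 2021, §3.3). If this gain is at most $\gamma\le1/100$, then all $|\mu_i-1|\le2\gamma^{1/2}$, and hence
$$\|\Sigma_{cc}-S_{cc}\|\le3\gamma^{1/2}\|S_{cc}\|. \tag{16}$$
The error never increases, so (4) and $\phi(\mu)\ge\mu/2-1$ give $\|K\|\le4\Gamma^2$. By concavity and (16), the error is at most
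$$\operatorname{tr}\{(\hat K-K)(\Sigma-S)\}\le\Gamma^C\gamma^{1/2}.$$

For coordinate descent, put $K=\Sigma^{-1}$. Let $b$ be the set of neighbours of $u$, let $r=V\setminus(b\cup\{u\})$, and let $\Sigma_{rr\mid b}$ be the conditional covariance matrix. The update raises the conditional variance of $u$ given all other variables from $1/K_{uu}$ to $\Sigma_{uu\mid b}$. Its gain is therefore
$$\log(K_{uu}\Sigma_{uu\mid b})=\log\bigl(1+K_{ur}\Sigma_{rr\mid b}K_{ru}/K_{uu}\bigr)\ge\log\bigl(1+\|K_{ru}\|^2/\|K\|^2\bigr).$$
Thus $\|K_{ru}\|^2\le2\gamma\|K\|^2$ for every $u$. The matrix $\hat\Sigma-\Sigma$ is supported on non-edges and has entries of modulus at most $2\Gamma$, so
$$\|K\|/\Gamma-d\le\operatorname{tr}\{K(\hat\Sigma-\Sigma)\}\le3\Gamma^3\gamma^{1/2}\|K\|.$$
It follows that $\|K\|\le2\Gamma^2$. By concavity the error is at most the trace in this display, and hence at most $6\Gamma^5\gamma^{1/2}$. $\square$

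*Proof of Corollary 1.* For fixed $k$ and $\kappa\ge d$, both $\log\omega$ and the right-hand side of (5) are $O(\Lambda)$. This gives the eigenvalue bound. Further, $\|\hat\Sigma\|\le\operatorname{tr}S\le\omega^C$. The initial error of scaling is
$$\operatorname{tr}S-d-\log\det\hat\Sigma\le\omega^C. \tag{17}$$
It remains to bound the error of coordinate descent after its first round.

Number the vertices in the order of that round, and let $P_i$ consist of $i$ and its later neighbours. By Lemma 1(a), with probability at least $1-1/(2d)$ we have both $\|S\|\le\omega^C$ and
$$\theta=\min_i\lambda_{\min}(S_{P_iP_i})\ge\omega^{-C}.$$
Put $\nu=\theta/(4+4\|S\|)\le1/4$, let $I_i$ be the projection on the first $i$ coordinates, and let $\Sigma^i=D_i\cdots D_1S$. We show by induction that
$$\Sigma^i\succeq\nu^i(S+I_i).$$

In the notation of §2.1, with $r$ the residual at $u$,
$$a^\top(D_u\Sigma)a=\Bigl\|\sum_va_vx_v-a_ur\Bigr\|^2+a_u^2\|r\|^2.$$
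This is at least $a^\top\Sigma a/2$ and at least $a_u^2\|r\|^2$. Averaging the two bounds gives
$$D_u\Sigma\succeq\Sigma/4+\|r\|^2e_ue_u^\top/2. \tag{18}$$

Let $a$ be supported on $\{1,\dots,i\}\cup P_{i+1}$ with $a_{i+1}=1$. Then
$$\theta\le(a-I_ia)^\top S(a-I_ia)\le(2+2\|S\|)\,a^\top(S+I_i)a.$$
By the induction hypothesis, the residual at vertex $i+1$ has $\|r\|^2\ge2\nu^{i+1}$. Now (18) completes the induction.

Thus $\Sigma^d\succeq\nu^dI$, and its error is at most $\omega^C$. Apply Lemma 3 with $\Gamma=e^{C\Lambda}$. $\square$

### 4.4. Consequences for stopping

Højsgaard and Lauritzen (2021, §3.5) skip a scaling update when all entries of $\Sigma_{cc}-S_{cc}$ have modulus below a tolerance $\tau$, and stop when every update would be skipped. In our examples this rule stops far from the maximum, even for very small tolerances.

**Corollary 2.** *In the examples of Theorem 1, with $C_0$ sufficiently large, the following holds with probability at least $1-2/d$. For every tolerance $\tau\in[e^{-c_0\Lambda/3},1]$, scaling with this rule stops after at most $\omega^C/\tau^2$ executed updates, and its error is then at least $c_0\Lambda$.*

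*Proof.* By (16), every executed update gains at least $\tau^2\omega^{-C}$. By Theorem 2 and (17), the total gain is at most $\omega^C$. This bounds the number of updates. For large $C_0$ the bound is less than $e^{c_0\Lambda}$, so Theorem 1(b) applies. $\square$

## 5. Discussion

For a fixed bound $k\ge3$ on the colouring number, and $\kappa$ a sufficiently large fixed power of $d$, we have found the order of the logarithm of both the worst conditioning and the number of updates needed. It is $d\log d$ with $k$ observations and $(\log d)^2$ with any larger fixed number. The conditioning obstruction applies to every dually feasible matrix, so it cannot be removed by a better procedure for finding starting values.

The two sufficient conditions for convergence given by Højsgaard and Lauritzen (2021), small colouring number and small maximal degree, behave quite differently. If all degrees are less than $f$, Lemma 1(a) shows that with high probability every residual computed from $S$ has length at least $\omega^{-C}$. Applying (2) and (18) to $D_uS$ then gives $\hat K_{uu}\le\omega^C$ for every $u$. Theorem 1 shows that this polynomial bound does not extend to graphs of colouring number three.

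Several cases remain open. Our upper bound involves $\log(d\kappa)$ and our lower bound $\log\kappa$, so they do not match when $\kappa=d^{o(1)}$. In particular, we do not know whether independent variables always give polynomial conditioning when $f\ge\operatorname{col}(\mathcal G)$. We do not know whether exponential behaviour occurs on rectangular grids with $f=3$. Finally, we have not tried to optimize the constants or the factor $k^3$ in (5).
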